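\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Polynomial-time recovery of sparse sequences with persistent support
from $s+1+O(u)$ noiseless Gaussian measurements per frame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted norm minimization problem
$$\min\; w\|z_T\|_p+\|z_{T^c}\|_p \ \text{ subject to } y=Az,\qquad p=0,1,$$
uses an estimate $T$ of the support. Consider a sequence of $s$-sparse vectors in $\mathbb R^n$ whose support changes in at most $u$ places per frame, and let $T$ be the exact previous support. The combinatorial problem $p=0$ then succeeds with $s+2u$ Gaussian measurements. For $u\le\sqrt n$, the tractable problem $p=1$ can need $s+\Omega(u\log n)$, whatever the weight. We remove both the logarithm and the need to know $T$ when the support is persistent. If no index changes its status twice in a window of order $(\log n\log\log n)^2$ frames, then for large $n$ the central frame is recovered exactly, in polynomial time and with probability at least $1-n^{-5}$, from $s+Cu+1$ measurements per frame. The measurements are noiseless, each frame has its own independent Gaussian matrix, and the signals are fixed independently of the matrices. The nonzero amplitudes are arbitrary. For a constant support, $s+1$ measurements per frame and $O(\log n)$ frames suffice.
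\end{abstract}

\section{Introduction}
Prior support information is most often motivated by time-correlated signals. One observes $y_\tau=A_\tau x_\tau\in\mathbb R^m$ for a sequence of $s$-sparse frames $x_\tau\in\mathbb R^n$ whose support changes in at most $u$ places at each step. The support of one frame then serves as the prior for the next \cite{VL,VZ}. Najiya, Sonkar and Sastry \cite{NSS} gave uniqueness conditions for the weighted 0-norm and 1-norm problems with a general weight. With weight zero, their 0-norm condition asks for only $s+2u$ measurements, a number that does not involve $n$.

Two obstacles separate this count from a usable decoder. First, the 0-norm problem is combinatorial, and its convex relaxation needs order $u\log n$ measurements beyond $s$ (Proposition~\ref{prop:l1}). Second, the prior support has to come from somewhere. The usual assumption is that a first frame has been recovered from many more measurements \cite{VZ}.

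We overcome both obstacles for persistent supports, in which an index that enters or leaves keeps its new status for polylogarithmically many frames. Theorem~\ref{thm:main} gives a polynomial-time decoder that uses
$$m=s+Cu+1$$
measurements per frame, where $C$ is an absolute constant. It is told no support and assumes nothing about the nonzero amplitudes. The measurements must be noiseless and taken with independent Gaussian matrices. The decoder looks $O((\log n\log\log n)^2)$ frames backward and forward. The guarantee holds for large $n$, with high probability for each fixed sequence.

Sections II and III contain the tools and the earlier results. Section IV treats frames with a nearly common support, and Section V shows how to locate the support changes. Section VI proves the main theorem, and Section VII concludes.

\section{Compressed sensing}
We write $[n]=\{1,\dots,n\}$, $a_j$ for the $j$-th column of $A$, and $A_T$ for the submatrix with columns in $T$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural, and $c,C,c_0,C_1,\dots$ are positive absolute constants. Running times count arithmetic operations and comparisons of real numbers.

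If $X$ has the $\chi^2$ law with $\nu$ degrees of freedom, then
\begin{equation}\label{eq:chi}
\Pr\{X\le(1-\epsilon)\nu\}\le e^{-\epsilon^2\nu/4},\qquad
\Pr\{X\ge a\}\le e^{-a/32}\quad\text{for } a\ge 3\nu/2 .
\end{equation}
The first bound is from \cite{LM}. The second follows from $\mathbb E e^{X/6}=(3/2)^{\nu/2}$ and Markov's inequality. The next result is used only in Proposition~\ref{prop:l1}.

\begin{lemma}[Gluskin \cite{Gl}; see {\cite[Ch.~11]{FR}}]\label{lem:gl}
Let $b_1,\dots,b_{n'}$ be independent standard Gaussian vectors in $\mathbb R^d$, with $n'\ge 2d$. With probability at least $1-e^{-c_0d}$,
$$\max_j|\langle b_j,\gamma\rangle|\ge c_0\sqrt{\log(n'/d)}\,\|\gamma\|_2\quad\text{for all }\gamma\in\mathbb R^d.$$
\end{lemma}

Let $y=Ax$ with $A\in\mathbb R^{m\times n}$. For $T\subseteq[n]$, let $\rho(T)$ be the projection of $y$ onto the orthogonal complement of the range of $A_T$. The \emph{score} of $j$ is
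$$z(j,T)=\frac{\langle a_j,\rho(T)\rangle^2}{\|\rho(T)\|_2^2},$$
with $z(j,T)=0$ if $\rho(T)=0$. We say that $T$ \emph{solves} the frame if $|T|<m$ and $\rho(T)=0$. The total score of the missing indices has a law that does not depend on the amplitudes.

\begin{lemma}\label{lem:score}
Let $x$ be fixed with support $N$, and let $A$ be Gaussian.
\begin{enumerate}
\item Almost surely, a set $T$ with $|T|<m$ solves the frame if and only if $N\subseteq T$. In that case $x$ is the only solution of $Az=y$ supported in $T$.
\item Fix $T$ with $|T|<m$ and $N\not\subseteq T$, and fix $V\supseteq N$. Then $\sum_{j\in V\setminus T}z(j,T)$ is $\chi^2$ with $(m-|T|)+|V\setminus T|-1$ degrees of freedom.
\item Fix $T$. Given the columns in $N\cup T$, the scores of the other indices are independent $\chi^2_1$ variables, or are all zero.
\end{enumerate}
\end{lemma}
\begin{proof}
In the setting of 2), put $d=m-|T|$ and $r=|V\setminus T|$, and condition on $A_T$. Projecting $A_{V\setminus T}$ onto the complement of the range of $A_T$ gives a $d\times r$ Gaussian matrix $B$, and $\rho(T)=Bx_{V\setminus T}$. Take an orthonormal basis $v_1,\dots,v_r$ with $v_1$ parallel to $x_{V\setminus T}$. The vectors $b_i=Bv_i$ are independent standard Gaussians, and $\rho(T)$ is a nonzero multiple of $b_1$. The sum of the scores is
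$$\|b_1\|_2^2+\sum_{i=2}^r\langle b_i,b_1/\|b_1\|_2\rangle^2,$$
which proves 2). In particular $\rho(T)\ne0$ almost surely. There are finitely many sets $T$, and each $A_T$ with $|T|<m$ is almost surely injective, so 1) follows. Part 3) holds because $\rho(T)$ depends only on the columns in $N\cup T$.
\end{proof}

Let $K\subseteq N$ be chosen independently of $A$, with $|K|<m$. To \emph{project out} $K$ is to project $y$ and the remaining columns onto the complement of the range of $A_K$. This gives a Gaussian problem for $x_{K^c}$ with $m-|K|$ measurements. A set $T$ solves it exactly when $T\cup K$ solves the original frame.

\section{Compressed sensing with partial support constraint}
For $T\subseteq[n]$, $w\in[0,1]$ and $p\in\{0,1\}$, consider
$$(P_{p,w})\qquad \min\; w\|z_T\|_p+\|z_{T^c}\|_p\quad\text{subject to } Az=y .$$
The case $w=0$ is studied in \cite{VL}, and general weights in \cite{FMSY,CL,NSS}. By Lemma~\ref{lem:score}, a set that solves a frame is a prior support for which $x$ is the unique minimizer of both $(P_{0,0})$ and $(P_{1,0})$. Our task is to find such a set.

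\begin{theorem}[Najiya, Sonkar and Sastry \cite{NSS}; \cite{VL} for $w=0$]\label{thm:nss}
Let $x$ have support $N$. If the restricted isometry constant of $A$ of order $|T|+2|N\setminus T|+\lceil w|T\cap N|\rceil$ is less than $1$, then $x$ is the unique minimizer of $(P_{0,w})$.
\end{theorem}

After rescaling, a Gaussian matrix meets this condition whenever the order is at most $m$. If $T$ is the previous support and $w=0$, then $m=s+2u$ suffices. Gaussian measurement bounds for the 1-norm contain a logarithm \cite{OKH,MS}. For comparison, we record by a standard argument that no weight avoids it.

\begin{proposition}\label{prop:l1}
Fix $x$ with support $N$, $|N|=s\ge2$, and fix $T$ with $|N\setminus T|=u$ and $|N\cup T|\le n/2$, where $1\le u\le\sqrt n$. Let $A$ be Gaussian with $m\le s+cu\log n$. With probability tending to one as $n\to\infty$, there is no $w\in[0,1]$ for which $x$ minimizes $(P_{1,w})$.
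\end{proposition}
\begin{proof}
Extra rows only shrink the feasible set, so take $m=s+\lfloor cu\log n\rfloor$. If $x$ is a minimizer, there is a vector $\gamma$ such that $\langle a_j,\gamma\rangle$ equals $\operatorname{sgn}x_j$ on $N\setminus T$, equals $w\operatorname{sgn}x_j$ on $N\cap T$, and has modulus at most $1$ outside $N\cup T$.

Choose an orthonormal basis $v_1,\dots,v_s$ of $\mathbb R^N$ with $v_1=\operatorname{sgn}(x_{N\setminus T})/\sqrt u$ and with $\operatorname{sgn}(x_{N\cap T})$ a multiple of $v_2$. Then $\langle A_Nv_1,\gamma\rangle=\sqrt u$, and $\gamma$ lies in $W=\{A_Nv_3,\dots,A_Nv_s\}^\perp$. This space has dimension $d=m-s+2$ and does not depend on $w$. By (\ref{eq:chi}), with probability at least $1-e^{-d/8}$ the projection of $A_Nv_1$ on $W$ has norm at most $2\sqrt d$. Hence $\|\gamma\|_2\ge\frac12\sqrt{u/d}$. Apply Lemma~\ref{lem:gl} in $W$ to the columns outside $N\cup T$. For large $n$ it gives $1\ge\frac{c_0}{2}\sqrt{u\log n/(3d)}$, which is false if $c$ is small.
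\end{proof}

Recursive recovery is surveyed in \cite{VZ}. Its guarantees, such as those in \cite{ZV}, start from an accurately recovered first frame. Persistence of the support is used, through a Markov model, in the message passing method of \cite{ZS}.

For a constant support and different matrices, Baron et al.\ \cite{Ba} introduced a simultaneous pursuit and proved recovery results for Gaussian amplitudes as the number of frames tends to infinity. Heckel and B\"olcskei \cite{HB} gave recovery conditions for random amplitudes. Ramesh, Murthy and Tyagi \cite{RMT} determined the number of frames needed for support recovery with $m<s/2$ under a subgaussian prior. Their upper bound grows with the ratio of the largest variance to the smallest.

For a single vector, asymptotic rates close to $s$ are known for long, known blocks \cite{DJM1}, and for spatially coupled matrices with a known amplitude law \cite{DJM2}. We know of no earlier polynomial-time result for Gaussian matrices and arbitrary amplitudes with overhead $O(u)$ under a changing support.

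From now on, the $x_\tau\in\mathbb R^n$ are fixed vectors with supports $N_\tau$, the $A_\tau$ are independent $m\times n$ Gaussian matrices with $m\le n$, and $y_\tau=A_\tau x_\tau$. Scores in frame $\tau$ are written $z_\tau(j,T)$.

\section{Recovery with a nearly common support}
The \emph{normalized pursuit} with integer parameter $v\ge0$ starts from $T=\emptyset$. While $|T|<m-9v$ and $T$ solves no frame, it adds an index $j\notin T$ that maximizes $\sum_\tau z_\tau(j,T)$.

This is a simultaneous pursuit as in \cite{Ba}, with each residual rescaled to unit length. Rank-aware pursuits \cite{DE} use a related normalization. The comparison with a restricted run in the proof below is the device of Tropp and Gilbert \cite{TG}.

\begin{theorem}\label{thm:pursuit}
Let $n\ge3$. Take $p\ge480\log n$ frames whose supports have a union $V$ with $|V|\le m-1+v$. With probability at least $1-n^{-8}$, the normalized pursuit either solves a frame or ends with $T\subseteq V$ and $|T|\ge m-9v$.
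\end{theorem}
\begin{proof}
Fix $T\subseteq V$ with $|T|<m-9v$ that contains none of the $N_\tau$. Put $d=m-|T|$ and $r=|V\setminus T|\ge1$. Then $r\le d-1+v\le\frac{10}{9}(d-1)$. By Lemma~\ref{lem:score}, $\sum_{j\in V\setminus T}\sum_\tau z_\tau(j,T)$ is $\chi^2$ with $p(d+r-1)\ge1.9\,pr$ degrees of freedom. By (\ref{eq:chi}), it exceeds $1.5\,pr$ except with probability $e^{-pr/48}\le n^{-10r}$. There are at most $n^r$ sets with a given $r$. So, except with probability $2n^{-9}$, for every such $T$ some index of $V\setminus T$ has total score above $1.5p$.

Now run the pursuit with its choices restricted to $V$. This run is independent of the columns outside $V$. The probability that some index outside $V$ has total score at least $1.5p$ at some step is at most $n^2e^{-3p/64}\le n^{-20}$. Outside these two events, the restricted and unrestricted runs coincide.
\end{proof}

\begin{corollary}\label{cor:static}
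Let $n\ge3$. If $p\ge480\log n$ frames have the same support, of size at most $s$, and $m\ge s+1$, then all of them are recovered in polynomial time with probability at least $1-n^{-8}$.
\end{corollary}
\begin{proof}
Take $v=0$. The second alternative is impossible, so a frame is solved. This reveals the common support.
\end{proof}

\section{Locating the support changes}
When the support changes, its union over $p$ frames can have $s+(p-1)u$ elements. So Theorem~\ref{thm:pursuit} alone would need an overhead of order $u\log n$. To avoid it, we must find the times at which indices enter and leave, with bounded average error. We do so by growing a time interval for each index, on successively finer grids.

In this section the frames are $\tau\in[g]$, where $g$ is a power of two. Each has $M$ Gaussian measurements and at most $n$ columns, and an integer $U\ge\max(g,M)$ is given. We assume that there are a set $V$ with $|V|\le U$ and intervals $E_j\subseteq[g]$, $j\in V$, such that $j\in N_\tau$ implies $j\in V$ and $\tau\in E_j$. We call the $E_j$ \emph{envelopes}. Their \emph{excess} is $\sum_j|E_j|-\sum_\tau|N_\tau|$. There are two cases.
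\begin{itemize}
\item[(A)] Each $E_j$ is an initial or a final segment of $[g]$, possibly empty. The decoder knows $V$, and knows the type of each segment.
\item[(B)] The decoder does not know $V$, but $|E_j|\ge6400\log n\log g$ for all $j\in V$, and $U\le n^2$.
\end{itemize}

\begin{theorem}\label{thm:search}
There are constants $C_1$ and $g_0$ with the following property. Suppose that $g\ge g_0$, the excess is at most $U$, and
\begin{equation}\label{eq:room}
|N_\tau|\le M-C_1U/g\quad\text{for all }\tau\in[g].
\end{equation}
Then the algorithm below solves a frame in time polynomial in $n$ and $U$. Its failure probability is at most $\exp(-U/(200\log^2g))$ in case (A), and at most this quantity plus $n^{-10}$ in case (B).
\end{theorem}

\subsection{The algorithm}
The algorithm adds many entries at once by thresholding, as in stagewise pursuit \cite{DTDS}. It finds intervals through partial sums, as in Page's test \cite{Pa}.

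\emph{Stages.} Let $q_0$ be a large constant power of two, and put $C_1=104q_0^2$. There is one stage for each power of two $q$ with $q_0\le q\le\log g$, in decreasing order. Stage $q$ cuts $[g]$ into $B=g/q^2$ consecutive \emph{blocks} of length $q^2$. It reads only its \emph{sample frames}, those with $\tau\equiv q/2\pmod q$. Each block has $q$ sample frames, and different stages read disjoint sets of frames.

\emph{States.} A \emph{cell} is a pair $(j,\beta)$ of an index and a block. Its columns are the $j$-th columns in the sample frames of $\beta$. A \emph{state} $S$ gives each index $j$ an interval $S_j$ of blocks, and at the outset all these are empty. Put
$$S(\beta)=\{j:\beta\in S_j\},\qquad D=\sum_\beta\big(M-|S(\beta)|\big),\qquad
Z(j,\beta)=\frac1q\sum_{\tau}z_\tau(j,S(\beta)),$$
where $\tau$ runs over the sample frames of $\beta$. We call $D$ the \emph{slack} and $Z(j,\beta)$ the score of the cell.

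In case (A), only indices of $V$ are used, and $S_j$ is an initial or final segment of the same type as $E_j$. It has one \emph{free end}, even when it is empty. In case (B), a nonempty $S_j$ has two free ends and an empty one has none.

\emph{Moves.} Let $\lambda\ge3/2$.
\begin{itemize}
\item A \emph{$\lambda$-extension} at a free end of $S_j$ is an interval $I$ of blocks outside $S_j$ and adjacent to that end, such that every subinterval containing the far end of $I$ has mean score at least $\lambda$. The empty interval is allowed.
\item In case (B), if $S_j$ is empty, a \emph{$\lambda$-seed} for $j$ is an interval whose total score is at least $\pi:=640(\log n)/q$ and whose initial and final segments all have mean score at least $\lambda$.
\end{itemize}
The \emph{$\lambda$-move} adds the longest $\lambda$-extension at every free end. At the same time it adds the longest $\lambda$-seed for every index that has one, taking the leftmost in a tie. Let $a(\lambda)$ be the number of cells added. This is a nonincreasing function of $\lambda$.

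\emph{Rounds.} The \emph{levels} are $\frac32,3,6,12,\dots$, up to the first one $\lambda^*$ that is at least $\log U$. A stage repeats the following round.
\begin{enumerate}
\item If some $S(\beta)$ solves a sample frame of $\beta$, halt with success.
\item If $D<100U$, end the stage.
\item Make the $\lambda$-move for the smallest level $\lambda<\lambda^*$ with $a(\lambda)\ge D/(20\lambda^2)$. If there is no such level, make the $\lambda^*$-move. If nothing is added, halt with failure.
\end{enumerate}
When a stage ends, delete the outermost block at each free end of each nonempty $S_j$. Then split every block into four, which gives the first state of the next stage. If the last stage ends, report failure.

Each completed round lowers $D$, so a stage has at most $MB\le U^2$ rounds. The running time is therefore polynomial.

\subsection{Analysis of one stage}
The envelopes are used only in the analysis, and we enlarge them between stages. Let $\Omega_j$ be the set of blocks that meet $E_j$, with $\Omega_j=\emptyset$ for $j\notin V$. Put $\Omega(\beta)=\{j:\beta\in\Omega_j\}$. A cell $(j,\beta)$ with $\beta\notin\Omega_j$ is \emph{null}. The measurements do not depend on the columns of null cells.

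In this subsection we condition on the earlier stages. This fixes the envelopes and the first state, and does not affect the law of the current sample frames. We assume that at the start of the stage
\begin{equation}\label{eq:inv}
S_j\subseteq\Omega_j\ \text{ for all }j,\qquad \text{the excess is at most }2U,\qquad D\le100Ue^{2q}.
\end{equation}

For a state $S$, let $R=\sum_j|\Omega_j\setminus S_j|$ and $F=\sum_j|S_j\setminus\Omega_j|$. Call $S$ \emph{good} if $F\le U$ and, in case (B), every nonempty $S_j$ meets $\Omega_j$. The first lemma shows that the algorithm does not stall in a good state.

\begin{lemma}\label{lem:progress}
Every good state satisfies
\begin{equation}\label{eq:slack}
D\ge R-4U+C_1U/q^2 .
\end{equation}
With probability at least $1-e^{-U}$, step 3) adds a cell in every good state that has $D\ge100U$ and solves no sample frame.
\end{lemma}
\begin{proof}
\emph{Counting.} Let $r_\beta$ and $f_\beta$ be the contributions of block $\beta$ to $R$ and $F$, and let $d_\beta=M-|S(\beta)|$. Let $e_\beta$ be the number of envelopes that meet $\beta$ without containing it, plus $q^{-2}$ times the part of the excess that lies in $\beta$. Then
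$$|\Omega(\beta)|\le\max_\tau|N_\tau|+e_\beta,\qquad \sum_\beta e_\beta\le2U+2U/q^2\le3U.$$
By (\ref{eq:room}),
$$d_\beta=M-|\Omega(\beta)|+r_\beta-f_\beta\ge r_\beta-f_\beta-e_\beta+C_1U/g .$$
Summing over $\beta$ gives (\ref{eq:slack}). The same inequality shows that the blocks with $d_\beta\le0$ contribute at most $4U$ to $R$. Since $B\le U$,
\begin{equation}\label{eq:nu}
\nu:=\sum_{\beta:\,d_\beta\ge1}(d_\beta+r_\beta-1)\ge D+R-5U .
\end{equation}

\emph{The total score.} Fix a good state with $D\ge100U$ such that $N_\tau\not\subseteq S(\beta)$ whenever $d_\beta\ge1$ and $\tau$ is a sample frame of $\beta$. By Lemma~\ref{lem:score}, these are almost surely the states to be considered. Let $X$ be the total score of the cells $(j,\beta)$ with $\beta\in\Omega_j\setminus S_j$. Blocks with $d_\beta\le0$ have zero scores, so $qX$ is $\chi^2$ with $q\nu$ degrees of freedom. For $q\ge400$, (\ref{eq:chi}) and (\ref{eq:nu}) give
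$$\Pr\{X\le0.9\nu\}\le e^{-\nu}\le e^{-R-F-94U}.$$
In a good state, a nonempty $S_j$ is determined by the signed offsets of its free ends from the corresponding ends of $\Omega_j$. Their absolute values add up to $|S_j\triangle\Omega_j|$. Hence
$$\sum_{S\text{ good}}e^{-R-F}\le\Big(1+\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^2\Big)^U\le e^{2U}.$$
So with probability at least $1-e^{-U}$, we have $X>0.9\nu$ in all these states at once. By (\ref{eq:nu}) and $R\le D+4U$,
\begin{equation}\label{eq:surplus}
X-1.6R\ge0.9D-0.7R-4.5U\ge0.2D-7.3U\ge D/10 .
\end{equation}

\emph{A move exists.} Each nonempty set $\Omega_j\setminus S_j$ either consists of intervals adjacent to distinct free ends of $S_j$, or is all of $\Omega_j$ with $S_j$ empty in case (B). Let $I$ be one of these intervals, and put
$$\phi(\lambda)=\max_{I'}\sum_{\beta\in I'}\big(Z(j,\beta)-\lambda\big).$$
Here $I'$ runs over the subintervals of $I$ adjacent to the free end in the first situation, and over all subintervals in the second. The empty interval is allowed.

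The function $\phi$ is convex and piecewise linear, and it vanishes for large $\lambda$. Its slope is minus the length of a maximizer. Removing an end segment cannot improve a maximizer. So a maximizer is a $\lambda$-extension in the first situation, and is a $\lambda$-seed in the second as long as $\phi(\lambda)\ge\pi$. The length that the $\lambda$-move adds at this place therefore has integral over $\lambda\ge3/2$ at least $\phi(3/2)$ in the first situation, and at least $\phi(3/2)-\pi$ in the second.

In the second situation $|I|\ge|E_j|/q^2\ge10\pi$, because $q\le\log g$. In both, $\phi(3/2)\ge\sum_{\beta\in I}Z(j,\beta)-1.5|I|$. Summing over all $I$ and using (\ref{eq:surplus}), we obtain
$$\int_{3/2}^\infty a(\lambda)\,d\lambda\ge X-1.6R\ge D/10 .$$
If step 3) added nothing, then $a(\lambda^*)=0$ and $a(\lambda)<D/(20\lambda^2)$ at all lower levels. By monotonicity, the integral would be at most the sum of $D/(20\lambda)$ over the levels, which is at most $D/15$. This is a contradiction.
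\end{proof}

It remains to show that the states stay good. Call a seed \emph{stray} if all its cells are null.

\begin{lemma}\label{lem:stray}
In case (B), the stage adds a stray seed with probability at most $n^{-11}$.
\end{lemma}
\begin{proof}
Fix an index $j$, an interval $I$ disjoint from $\Omega_j$, and a round $t$. Consider the run in which $j$ is never allowed a seed. It is independent of the columns of the cells $(j,\beta)$, $\beta\in I$.

Barring $j$ cannot increase any $a(\lambda)$, and it does not change a move in which $j$ takes no part. So the two runs choose the same levels and the same moves until $j$ receives a seed. If that seed is $I$, in round $t$, then at round $t$ of the barred run
$$q\sum_{\beta\in I}Z(j,\beta)\ge\max\{1.5\,q|I|,\ 640\log n\}.$$
By Lemma~\ref{lem:score} and (\ref{eq:chi}), this has probability at most $n^{-20}$. There are at most $ng^2U^2\le n^9$ triples $(j,I,t)$.
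\end{proof}

Null cells next to an envelope are sometimes added. They are few, because low levels are used in few rounds and high levels rarely admit them.

\begin{lemma}\label{lem:overshoot}
The probability that the stage adds no stray seed but adds more than $U/q^3$ null cells is at most $\exp\big(C\log^4U-U/(128q^2)\big)$.
\end{lemma}
\begin{proof}
\emph{Schedules.} A move at a level $\lambda<\lambda^*$ multiplies $D$ by at most $1-1/(20\lambda^2)$, and moves are made only while $D\ge100U$. By (\ref{eq:inv}), this level is used at most $1+40q\lambda^2\le41q\lambda^2$ times. Call a sequence of levels $(\lambda_t)_{t\le U^2}$ a \emph{schedule} if it obeys these bounds. The levels actually used, padded with $\lambda^*$, form a schedule.

A schedule has at most $55\log^3U$ entries below $\lambda^*$. So there are at most $\exp(C\log^4U)$ schedules. It suffices to prove the bound $\exp(-U/(128q^2))$ for the run that makes the moves of one fixed schedule, with no tests, up to its first stray seed.

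\emph{Patterns.} As long as no stray seed occurs, the null cells added in round $t$ on one side of $\Omega_j$, $j\in V$, form an interval. We call it a \emph{piece}. It is adjacent to $\Omega_j$ or to the previous piece on that side. (In case (A), if $\Omega_j$ is empty, the first piece starts at the prescribed end of the time axis.) A piece contains the far end of an extension, or is an initial or final segment of a seed. Its mean score is therefore at least $\lambda_t$.

A \emph{pattern} lists the lengths $i_{e,t}\ge0$ of the pieces, for each of the at most $2U$ sides $e$ and each round $t$. It determines their positions. We claim that the run follows a given pattern, up to the last round with a nonempty piece, with probability at most
\begin{equation}\label{eq:pattern}
\prod_{e,t}\exp(-q\lambda_ti_{e,t}/32).
\end{equation}

To see this, define an auxiliary run. In round $t$ it may use only the cells that are not null and the prescribed pieces of rounds $1,\dots,t$. It takes the longest extensions and seeds made of such cells. Let $\mathcal F_t$ be generated by the columns of the cells that are not null and of the prescribed pieces of rounds before $t$. The auxiliary state at the start of round $t$ is $\mathcal F_t$-measurable, and so are its residuals.

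The pieces of round $t$ lie outside that state, and their columns are independent of $\mathcal F_t$. Given $\mathcal F_t$, their total scores multiplied by $q$ are thus independent, and are dominated by $\chi^2$ variables with $qi_{e,t}$ degrees of freedom. These scores are $\mathcal F_{t+1}$-measurable. By (\ref{eq:chi}) and successive conditioning, (\ref{eq:pattern}) bounds the probability that every prescribed piece has mean score at least $\lambda_t$ in its round $t$ of the auxiliary run.

If the unrestricted run follows the pattern, each of its choices is available to the auxiliary run. By induction the two runs then coincide. This proves the claim.

\emph{Summation.} We have $U^2e^{-q\lambda^*/64}\le e^{-q/64}$, since $q\ge400$ and $\lambda^*\ge\log U\ge2$. As all levels are at least $3/2$, for $q_0$ large,
$$\sum_te^{-q\lambda_t/64}\le\sum_{\text{levels }\lambda}41q\lambda^2e^{-q\lambda/64}+e^{-q/64}\le2e^{-q/64}.$$
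Split each factor of (\ref{eq:pattern}) into two equal factors. The sum over the patterns of total length above $U/q^3$ is then at most
$$e^{-U/(64q^2)}\prod_{e,t}\sum_{i\ge0}e^{-q\lambda_ti/64}
\le\exp\Big(-\frac{U}{64q^2}+8Ue^{-q/64}\Big)\le\exp\Big(-\frac{U}{128q^2}\Big),$$
again for $q_0$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}
The first stage satisfies (\ref{eq:inv}), since its state is empty, $D=MB\le Ug$ and $\log g<2q$. Suppose that a stage satisfies (\ref{eq:inv}) and that none of the exceptional events of Lemmas~\ref{lem:progress}--\ref{lem:overshoot} occurs. Then all its states are good, and it either solves a frame or ends with $D<100U$.

In the second case, enlarge each $E_j$ within $[g]$, on each side, by $q^2$ times the number of null cells added on that side. The outermost block of $\Omega_j$ reaches less than one block length beyond $E_j$. So, once a block has been deleted at each free end, all frames covered by $S_j$ lie in the enlarged envelope. Enlargement preserves (A) and (B).

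The excess grows by at most $q^2\cdot U/q^3=U/q$, and these amounts add up to at most $U$ over all stages. The deletions raise $D$ by at most $2U$, and splitting the blocks multiplies it by four. The next stage therefore starts with $D<408U$ and satisfies (\ref{eq:inv}).

In the last stage, (\ref{eq:slack}) and $C_1=104q_0^2$ give $D\ge100U$ in every good state. This stage cannot end at step 2), so it solves a frame.

There are at most $\log g$ stages, and $q\le\log g\le\log U$. For $U\ge g\ge g_0$ with $g_0$ large,
$$\log g\,\Big(e^{-U}+\exp\Big(C\log^4U-\frac{U}{128\log^2g}\Big)\Big)\le\exp\Big(-\frac{U}{200\log^2g}\Big).$$
In case (B), stray seeds add at most $n^{-11}\log g\le n^{-10}$ to the failure probability. \qed

\section{Recovery with a changing support}
\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $\ell=\lceil C(\log n\log\log n)^2\rceil$. Let $x_{-\ell},\dots,x_\ell\in\mathbb R^n$ be fixed vectors whose supports satisfy:
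\begin{enumerate}
\item $|N_\tau|\le s$;
\item $|N_\tau\triangle N_{\tau+1}|\le u$, where $u\ge0$ is an integer;
\item each index lies in $N_\tau\triangle N_{\tau+1}$ for at most one $\tau$.
\end{enumerate}
Let $y_\tau=A_\tau x_\tau$, where the $A_\tau$ are independent $m\times n$ Gaussian matrices and
$$s+Cu+1\le m\le n .$$
A deterministic algorithm, given only $u$ and the pairs $(A_\tau,y_\tau)$, outputs $x_0$ with probability at least $1-n^{-5}$ in time polynomial in $n$. Almost surely, it either outputs $x_0$ or reports failure.
\end{theorem}
\begin{proof}
The algorithm outputs a vector only when it has a set that solves frame $0$. So the last assertion follows from Lemma~\ref{lem:score}. For $u=0$ the theorem follows from Corollary~\ref{cor:static}, so let $u\ge1$.

Let $G$ be the least power of two above $(20000\log n\log\log n)^2$, and put $h=\lceil6400\log n\log G\rceil$. For large $n$ we have $\log G\le3\log\log n$, and hence $h^2\le G$. Choose $C$ so that $\ell\ge3G$ and $C\ge\max(60C_1,2g_0)$.

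\emph{Step 1: solving a frame on each side of $0$.} Cut $\{1,\dots,3G\}$ into three consecutive windows $J_-,J,J_+$ of length $G$, and put $v=3uG$. The union of all their supports has at most $s+v\le m-1+v$ elements. Run the normalized pursuit with parameter $v$ on $J_-$ and on $J_+$. If either run solves a frame, this step is finished.

Otherwise, outside an event of probability $2n^{-8}$, Theorem~\ref{thm:pursuit} gives sets $T_\pm\subseteq\bigcup_{\tau\in J_\pm}N_\tau$ with $|T_\pm|\ge m-9v$. Their intersection $K$ satisfies
$$|K|\ge2(m-9v)-(m+v)=m-19v .$$
Each index of $K$ is present before $J$ and after $J$. By 3), it is present throughout $J$. The set $K$ is independent of the matrices in $J$, so we may project it out there.

The reduced frames have $M=m-|K|\le19v$ measurements. The union $V$ of their supports has at most $20v$ elements. Put $U=20v=60uG\le n^2$. Each reduced support has at most $M-(m-s)\le M-C_1U/G$ elements, which is (\ref{eq:room}).

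By 3), the frames of $J$ in which a given $j\in V$ is present form an initial or a final segment. Let $E_j$ be this segment, lengthened to $h$ frames if it is shorter. By 2), at most $2uh$ segments are lengthened, so the excess is at most $2uh^2\le U$. Case (B) of Theorem~\ref{thm:search} applies with $g=G$ and solves a frame of $J$.

Since $U/\log^2G\ge\log^2n$, the whole step fails with probability at most $3n^{-8}$. The same procedure on $\{-3G,\dots,-1\}$ solves a frame there.

\emph{Step 2: solving a frame between two solved frames.} Fix $-3G\le\alpha<0<\omega\le3G$, and suppose that $N_\alpha$ and $N_\omega$ are given. Put $K=N_\alpha\cap N_\omega$ and $V=N_\alpha\triangle N_\omega$. By 3), $K\subseteq N_\tau\subseteq K\cup V$ for $\alpha<\tau<\omega$. Let $g$ be the largest power of two not exceeding $\omega-\alpha-1$, and put $U=2ug$. Then $|V|\le U$. There are three possibilities.
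\begin{itemize}
\item If $|K\cup V|<m$, then $K\cup V$ solves frame $0$. This covers all $g<g_0$, because $|K\cup V|\le s+2ug$.
\item Otherwise, if $u\log g\le\log n$, try the sets $N_\alpha\triangle\Delta$ with $\Delta\subseteq V$ and $|\Delta|\le u$. One of them solves frame $\alpha+1$. Their number is at most $(2eg)^u\le g^{2u}\le n^2$.
\item Otherwise, project out $K$ in the frames $\alpha+1,\dots,\alpha+g$. Then $M=m-|K|\le|V|\le U$, and (\ref{eq:room}) holds. Indices of $N_\alpha\setminus N_\omega$ are present on initial segments, and those of $N_\omega\setminus N_\alpha$ on final segments. So case (A) of Theorem~\ref{thm:search} applies, with excess zero. As $u>\log n/\log g$, it fails with probability at most
$$\exp\Big(-\frac{g\log n}{100\log^3g}\Big)\le n^{-9},$$
provided that $g_0$ was chosen large enough.
\end{itemize}

For a fixed pair $(\alpha,\omega)$, the sets $N_\alpha$ and $N_\omega$ are not random. So Step 2 succeeds for all pairs at once, except with probability $9G^2n^{-9}$. Start from the two frames found in Step 1 and apply Step 2 repeatedly. Each application either solves frame $0$ or moves $\alpha$ or $\omega$ closer to $0$. Frame $0$ is solved after at most $6G$ applications. The total failure probability is at most $6n^{-8}+9G^2n^{-9}\le n^{-5}$.
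\end{proof}

\begin{remark}
Consider $L$ frames that satisfy 1) and 2), in which successive changes of any one index are at least $2\ell$ frames apart. With probability at least $1-Ln^{-5}$, every frame other than the first $\ell$ and the last $\ell$ is recovered exactly, with delay $\ell$. No frame needs extra measurements.
\end{remark}

\begin{remark}
When $u=0$, the count is $s+1$. It cannot be lowered for $1\le s<n$, because with $m=s$ every set of $s$ columns fits the data. When $u\ge1$, the count has the same form as the count $s+2u$ from Theorem~\ref{thm:nss}, with a larger constant. For large $n$, it is below what $(P_{1,w})$ needs in Proposition~\ref{prop:l1}, even if that program is given the exact previous support and the best weight. Theorem~\ref{thm:nss} holds for all signals at once, whereas Theorem~\ref{thm:main} holds for each fixed sequence. For a fixed signal, exhaustive search already succeeds at $m=s+1$, so the content of Theorem~\ref{thm:main} is its running time.
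\end{remark}

\begin{remark}
Two reductions indicate why the hypotheses have this form. They are evidence and are not lower bounds.

First, take $u=s$ and $x_\tau=0$ for $\tau\ne0$. A version of the theorem without 3) would recover an arbitrary $s$-sparse vector from $O(s)$ Gaussian measurements, however large $n$ is. So would a version without look-ahead, by taking $x_\tau=0$ for $\tau<0$ and a constant support afterwards.

Second, let $N_\tau=P$ for $\tau<0$ and $N_\tau=P'$ for $\tau>0$, where $P$ and $P'$ are disjoint sets of size $s$. Let $N_0$ be any $s$-subset of $P\cup P'$. The hypotheses hold with $u=2s$. A version with $m=s+\epsilon u$ for every $\epsilon>0$ would recover an arbitrary $s$-sparse vector in $\mathbb R^{2s}$ from $(1+2\epsilon)s$ Gaussian measurements.

We know of no polynomial-time algorithm for either task.
\end{remark}

\section{Conclusion}
For a fixed sequence with persistent support, observed without noise through independent Gaussian matrices, a prior support can be computed from the measurements in polynomial time. With high probability, $s+Cu+1$ measurements per frame suffice, whatever the amplitudes. The constants in the proof are large and have not been optimized. We have not treated noise or structured matrices, and we do not know whether persistence over $O(\log n)$ frames is enough.

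\begin{thebibliography}{99}
\bibitem{NSS} K.~Z. Najiya, M.~Sonkar and C.~S. Sastry, ``Sufficient conditions for the uniqueness of solution of the weighted norm minimization problem,'' arXiv preprint, Nov.\ 2019.
\bibitem{VL} N.~Vaswani and W.~Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{VZ} N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' arXiv:1602.04518.
\bibitem{ZV} J.~Zhan and N.~Vaswani, ``Time invariant error bounds for modified-CS based sparse signal sequence recovery,'' arXiv:1305.0842.
\bibitem{FMSY} M.~P. Friedlander, H.~Mansour, R.~Saab and \"O.~Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{CL} W.~Chen and Y.~Li, ``Recovery of signals under the high order RIP condition via prior support information,'' arXiv:1603.03464.
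\bibitem{OKH} S.~Oymak, M.~A. Khajehnejad and B.~Hassibi, ``Recovery threshold for optimal weight $\ell_1$ minimization,'' \emph{Proc. IEEE ISIT}, 2012.
\bibitem{MS} H.~Mansour and R.~Saab, ``Recovery analysis for weighted $\ell_1$-minimization using a null space property,'' arXiv:1412.1565.
\bibitem{ZS} J.~Ziniel and P.~Schniter, ``Dynamic compressive sensing of time-varying signals via approximate message passing,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{Ba} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham and R.~G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403.
\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Joint sparsity with different measurement matrices,'' arXiv:1210.2272.
\bibitem{RMT} L.~Ramesh, C.~R. Murthy and H.~Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247.
\bibitem{DJM1} D.~L. Donoho, I.~Johnstone and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
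\bibitem{DJM2} D.~L. Donoho, A.~Javanmard and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{DE} M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{TG} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{DTDS} D.~L. Donoho, Y.~Tsaig, I.~Drori and J.-L. Starck, ``Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Pa} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
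\bibitem{Gl} E.~D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR-Sb.}, vol.~64, 1989.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\end{thebibliography}
\end{document}
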